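# Time invariance is worth a factor 3+2√2: tight bounds on the performance that a sample of trajectories can guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask what a finite sample of transitions of a deterministic Lipschitz system can guarantee over an unbounded horizon. Dynamic programming gives a guarantee by letting the unknown system change at every step, whereas the real system is fixed and can be learned while it is controlled. We determine the worst-case price of this relaxation. For safety, and for the return cumulated before failure, whatever any controller, adaptive or not, guarantees with the Lipschitz constants multiplied by $3+2\sqrt2$ is guaranteed with the original constants by a stationary policy obtained by dynamic programming. This holds for every sample in every dimension, and no smaller constant does. The guarantee can be approximated in polynomial time in fixed dimension. When the declared constants exceed three times the true ones, we also characterize the performance that finite samples can certify. With twice the constant, the converse extends to the discounted and long-run average returns of a given policy.**

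## I. Introduction

A controller for an industrial process, a vehicle or a chronic treatment often has to be approved before a model of the system $x_{t+1}=f(x_t,u_t)$ is available. The evidence then consists of recorded transitions and of a regularity assumption on $f$. The guarantee that is wanted usually concerns the whole lifetime of the system.

Fonteneau, Murphy, Wehenkel and Ernst [4] showed how Lipschitz constants turn such a sample into a lower bound on the $T$-stage return of a policy. Their error constant grows exponentially with $T$ when the declared closed-loop Lipschitz constant exceeds one. Tang et al. [13] compute the best bound implied by a Lipschitz constant on the value function, but deriving that constant from the dynamics requires a contraction condition. Optimizing exactly over all Lipschitz systems that agree with the sample is NP-hard, already for two stages with Euclidean norms [5]. For unbounded horizons, the usual approach encloses $f(x,u)$ in a set inferred from the data [10]. One then looks for an invariant set, a Lyapunov function or a finite abstraction that is valid for all points of these sets; see [1], [7] and the survey [12].

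This last approach discards a piece of information. It lets nature choose a new consistent system at each step, although the real system has to answer similar inputs in similar ways. It also ignores that a controller may learn from the transitions it generates. When no certificate is found, we therefore do not know whether the data or the method are to blame. Converse results exist for linear systems [14] and for robustly safe systems with a known model [11]. We know of none that applies to an arbitrary sample from a Lipschitz system.

In this paper we prove such a converse, with the best possible constant. Let $J^*(\kappa)$ be the highest return before failure that any controller can guarantee on all time-invariant systems that agree with the sample, when the Lipschitz constants are multiplied by $\kappa$. Let $V(x_0)$ be the bound given by dynamic programming. We show that

$$J^*(3+2\sqrt2)\ \le\ V(x_0)\ \le\ J^*(1). \tag{1}$$

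The first inequality fails for every smaller constant, even for a fixed policy and a sample of one transition.

The proof turns a broken trajectory into a true one. At each step, nature imitates the most damaging state-action pair among those that are at most $1+\sqrt2$ times farther from each data point than the current pair. The trajectory can then never come back to these pairs. This separation is just enough for one Lipschitz function to produce all the transitions.

Three earlier results are close to ours. Xie and Guo [15] proved that the scalar systems $x_{t+1}=f(x_t)+u_t+w_t$, with $f$ unknown and $L$-Lipschitz, can be stabilized by one feedback law exactly when $L<3/2+\sqrt2$. Inequality (1) limits the power of adaptation in a similar spirit, for all samples, constraints and dimensions. Our proof of optimality borrows their idea of a second-order recurrence that has no increasing solution below a threshold. Collins [3] showed that the states reachable under arbitrarily small disturbances form the best computable outer approximation of the reachable set of a continuous map, in a setting where no Lipschitz bound constrains the perturbed maps. Finally, removing loops from a pseudo-orbit is a classical device. It is central to the connecting lemma of Bonatti and Crovisier [2], which concerns diffeomorphisms and infinitesimal jumps.

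Section II states the problem, and Section III describes which transitions can belong to one system. Section IV constructs the lower bound, Section V proves its converse, and Section VI shows that the constant is optimal. Section VII gives an algorithm. Section VIII relates the bound to the density of the sample, Section IX treats discounted and average returns, and Section X concludes.

## II. Formulation of the problem

The state space $X$ is a compact box of $\mathbb R^d$ with the maximum norm. The action space $U$ is a compact subset of a normed space. We write $z=(x,u)\in Z=X\times U$ and $\|z-z'\|=\|x-x'\|+\|u-u'\|$. A *system* is a pair $f:Z\to X$, $\rho:Z\to[1,\infty)$, which generates

$$x_{t+1}=f(x_t,u_t),\qquad r_t=\rho(x_t,u_t).$$

The following are known:

1) four-tuples $(x^l,u^l,r^l,y^l)$, $l=1,\dots,n$, with $z^l=(x^l,u^l)\in Z$ and $y^l\in X$;
2) two constants $L_f>0$ and $L_\rho\ge0$;
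3) a precision $\eta\ge0$, where $\eta=0$ means that the data are exact.

For $\kappa\ge1$, let $\Sigma(\kappa)$ be the set of systems such that $f$ is $\kappa L_f$-Lipschitz, $\rho$ is $\kappa L_\rho$-Lipschitz, and

$$\|f(z^l)-y^l\|\le\kappa L_f\eta,\qquad |\rho(z^l)-r^l|\le\kappa L_\rho\eta\qquad\text{for all } l.$$

We assume that $\Sigma(1)$ is not empty.

In state $x$, the action must belong to a nonempty set $U(x)$, and $\Gamma=\{(x,u):u\in U(x)\}$ is compact. The choice $U(x)=\{h(x)\}$ corresponds to evaluating a continuous policy $h$, and the choice $U(x)=U$ to designing one. A *controller* $c$ is any rule that selects $u_t\in U(x_t)$ from the history $(x_0,u_0,r_0,\dots,x_t)$. It may use the sample and may keep learning. A *stationary policy* is a controller of the form $u_t=h(x_t)$.

A set $E$ of failure states, open in $X$, and an initial state $x_0\notin E$ are given. If $\tau\le\infty$ is the first time at which $x_t\in E$, the return is

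$$J(c,f,\rho)=\sum_{t<\tau}\rho(x_t,u_t).$$

For $\rho\equiv1$ this is the time to failure. In all cases, $J=\infty$ means that the system never fails. The best guarantee that the data support is

$$J^*(\kappa)=\sup_c\ \inf_{(f,\rho)\in\Sigma(\kappa)}J(c,f,\rho).$$

Throughout the paper,

$$b=1+\sqrt2,\qquad \kappa^*=b^2=3+2\sqrt2.$$

## III. Transitions that belong to a single system

Let $d_l(z)=\|z-z^l\|+\eta$, and define

$$F_\kappa(z)=\{y\in X:\ \|y-y^l\|\le\kappa L_f\,d_l(z)\ \text{ for all } l\},$$

$$\rho_\kappa(z)=\max\Big\{1,\ \max_l\big(r^l-\kappa L_\rho\,d_l(z)\big)\Big\}.$$

Every system of $\Sigma(\kappa)$ satisfies $f(z)\in F_\kappa(z)$ and $\rho(z)\ge\rho_\kappa(z)$. The next lemma, a form of McShane's extension theorem [9], gives the converse.

*Lemma 3.1 (Realization):* Let $(z_t,y_t)$ be a finite or countable family such that, for all $s$ and $t$,

$$y_t\in F_\kappa(z_t),\qquad \|y_t-y_s\|\le\kappa L_f\|z_t-z_s\|.$$

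Then there is a function $f$ such that $(f,\rho_\kappa)\in\Sigma(\kappa)$ and $f(z_t)=y_t$ for all $t$.

*Proof:* Let $K=\kappa L_f$, and let $\bar x_i$ be the largest value of the $i$th coordinate on $X$. Set

$$f_i(z)=\min\Big\{\bar x_i,\ \inf_t\big(y_{t,i}+K\|z-z_t\|\big),\ \min_l\big(y^l_i+Kd_l(z)\big)\Big\}.$$

The function $f$ is $K$-Lipschitz with values in $X$, and the two hypotheses give $f(z_t)=y_t$.

At a data point $z^k$ we have $f_i(z^k)\le y^k_i+K\eta$. Moreover, each term of the minimum is at least $y^k_i-K\eta$. This is clear for the first term. For the second, it follows from $y_t\in F_\kappa(z_t)$. For the third, it follows from $\|y^k-y^l\|\le L_f(\|z^k-z^l\|+2\eta)$, which holds because $\Sigma(1)\neq\emptyset$.

Finally, $\rho_\kappa$ is $\kappa L_\rho$-Lipschitz and $\rho_\kappa(z^k)\ge r^k-\kappa L_\rho\eta$. It lies below the reward function of any member of $\Sigma(1)$, so $\rho_\kappa(z^k)\le r^k+L_\rho\eta$. ∎

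We now attach to each $z$ the set

$$N(z)=\{z'\in Z:\ d_l(z')\le b\,d_l(z)\ \text{ for all } l\}.$$

The next lemma shows that $z$ can imitate any point inside $N(z)$, and that it cannot conflict with any point outside.

*Lemma 3.2 (Imitation and separation):*

(i) If $\kappa'd_l(z')\le\kappa\, d_l(z)$ for all $l$, then $F_{\kappa'}(z')\subset F_\kappa(z)$ and $\rho_\kappa(z)\le\rho_{\kappa'}(z')$.

(ii) If $z'\notin N(z)$, $y\in F_{b\kappa}(z)$ and $y'\in F_{b\kappa}(z')$, then $\|y-y'\|\le\kappa^*\kappa L_f\|z-z'\|$.

*Proof:* Statement (i) is immediate from the definitions. For (ii), choose $l$ such that $d_l(z)<d_l(z')/b$. The triangle inequality through $y^l$ gives

$$\|y-y'\|\le b\kappa L_f\big(d_l(z)+d_l(z')\big)\le(b+1)\kappa L_f\,d_l(z').$$

We also have $\|z-z'\|\ge d_l(z')-d_l(z)\ge(1-1/b)\,d_l(z')$. The result follows, since $b(b+1)/(b-1)=\kappa^*$. ∎

## IV. A lower bound valid over an unbounded horizon

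In Sections IV to VIII, $W$ denotes a function from $X$ to $[0,\infty]$ that vanishes on $E$. Define

$$Q_\kappa W(z)=\rho_\kappa(z)+\inf_{y\in F_\kappa(z)}W(y),$$

and let $\mathcal T_\kappa W(x)=\sup_{u\in U(x)}Q_\kappa W(x,u)$ for $x\notin E$, with $\mathcal T_\kappa W=0$ on $E$.

By Lemma 3.1, each single transition allowed by $F_1$ and $\rho_1$ is produced by some member of $\Sigma(1)$. Hence $\mathcal T_1$ is the Bellman operator of the game in which nature may switch systems at every step. The two lemmas below are standard minimax dynamic programming (compare [1]).

*Lemma 4.1 (Validity):* Let $h$ be a stationary policy such that $W(x)\le Q_1W(x,h(x))$ for all $x\notin E$. Then $J(h,f,\rho)\ge W(x_0)$ for all $(f,\rho)\in\Sigma(1)$.

*Proof:* If $\tau=\infty$, the return is infinite. Otherwise, we chain the inequalities $W(x_t)\le r_t+W(x_{t+1})$ for $t<\tau$ and use $W(x_\tau)=0$. ∎

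*Lemma 4.2 (The bound $V$):* Let $V_0=\infty$ outside $E$, $V_0=0$ on $E$, and $V_{k+1}=\mathcal T_1V_k$. The functions $V_k$ decrease to an upper semicontinuous function $V$ that satisfies $V=\mathcal T_1V$, and the supremum in this equation is attained by a stationary policy $h^*$. Moreover, $W\le\mathcal T_1W$ implies $W\le V$.

*Proof:* The operator $\mathcal T_1$ is monotone and every $W$ lies below $V_0$. This gives the decrease of $V_k$ and the last statement.

The set $F_1(z)$ is a nonempty box whose faces depend continuously on $z$. If $\pi_z$ is the coordinatewise projection on it, then $\inf_{F_1(z)}W=\inf_{y\in X}W(\pi_z(y))$. Hence $Q_1W$ is upper semicontinuous whenever $W$ is. The same holds for $\mathcal T_1W$, because $\Gamma$ is compact and $E$ is open. All the $V_k$, and thus $V$, are therefore upper semicontinuous.

Finally, $Q_1V_k$ decreases to $Q_1V$. On the compact set $U(x)$, the maximum of a decreasing sequence of upper semicontinuous functions converges to the maximum of the limit. ∎

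## V. No controller can guarantee much more

*Theorem 5.1 (Converse):* If $\mathcal T_\kappa W\le W$, then $J^*(\kappa^*\kappa)\le W(x_0)$. In particular,

$$J^*(\kappa^*)\le V(x_0)\le J^*(1),$$

and the stationary policy $h^*$ guarantees $V(x_0)$ on $\Sigma(1)$.

*Proof:* Given Lemmas 4.1 and 4.2, only the first statement needs a proof. Assume that $W(x_0)<\infty$ and write $Q=Q_\kappa W$. Fix a controller $c$ and a tolerance $\zeta\in(0,1)$. We first play against $c$, and afterwards find a system that explains our answers.

- *The answers.* Suppose that $x_t\notin E$, that $W(x_t)<\infty$, and that $c$ selects $u_t$. Let $z_t=(x_t,u_t)$ and

$$m_t=\inf_{z\in N(z_t)}Q(z).$$

Since $z_t\in N(z_t)$, we have $m_t\le Q(z_t)\le W(x_t)$. Choose $z'_t\in N(z_t)$ and $x_{t+1}\in F_\kappa(z'_t)$ such that

$$\rho_\kappa(z'_t)+W(x_{t+1})\le m_t+\zeta.$$

We announce the next state $x_{t+1}$ and the reward $r_t=\rho_{\kappa^*\kappa}(z_t)$. By Lemma 3.2(i), $x_{t+1}\in F_{b\kappa}(z_t)$ and $1\le r_t\le\rho_\kappa(z'_t)$. Therefore

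$$W(x_{t+1})+(1-\zeta)\,r_t\ \le\ m_t\ \le\ W(x_t). \tag{2}$$

- *The return.* By (2), $W(x_t)$ decreases by at least $1-\zeta$ at each step. The play thus reaches $E$ at a finite time $\tau$, and

$$\sum_{t<\tau}r_t\le \frac{W(x_0)}{1-\zeta}.$$

- *The system.* For $t<s<\tau$, inequality (2) gives

$$Q(z_s)\le W(x_s)\le W(x_{t+1})<m_t.$$

By the definition of $m_t$, this means that $z_s\notin N(z_t)$. Lemma 3.2(ii) then yields

$$\|x_{t+1}-x_{s+1}\|\le\kappa^*\kappa L_f\|z_t-z_s\|.$$

By Lemma 3.1, a single system of $\Sigma(\kappa^*\kappa)$ produces all the announced states and rewards.

On this system, $c$ follows exactly the trajectory that we have built. Letting $\zeta\to0$ ends the proof. ∎

For safety, the theorem says that invariant sets are a complete method of proof, up to the factor $\kappa^*$.

*Corollary 5.2 (Completeness of invariant sets):* Suppose that some controller never fails on any system of $\Sigma(\kappa^*)$. Then there is a closed set $S$, containing $x_0$ and disjoint from $E$, such that $F_1(x,h^*(x))\subset S$ for all $x\in S$.

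*Proof:* Theorem 5.1 gives $V(x_0)=\infty$. By Lemma 4.2, the set $S=\{x:V(x)=\infty\}$ has the required properties. ∎

The maximum norm enters the first statement of Theorem 5.1 only through Lemma 3.1. When $\eta=0$, that statement therefore also holds for Euclidean norms on $X$ and on $Z$, by Kirszbraun's extension theorem followed by a projection on $X$.

## VI. Optimality of the constant $3+2\sqrt2$

In the example below, the state can move away from the origin only through targets that lie in different directions. The actions taken at these targets all lie on one line. A fixed system must then send nearby inputs to distant outputs, and the cheapest way to do so is to advance by a factor $b$ at each step.

*Theorem 6.1 (Optimality):* For every $\kappa\in[1,\kappa^*)$, there is a problem with one exact four-tuple and a fixed Lipschitz policy such that $V(x_0)<\infty$, although no system of $\Sigma(\kappa)$ ever fails. Hence $\kappa^*$ cannot be lowered in (1) or in Corollary 5.2.

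*Proof:* Choose $\lambda>1$ such that $k=\lambda^2\kappa<\kappa^*$. Then

$$\delta=1+2\sqrt k-k=2-(\sqrt k-1)^2>0.$$

Choose an integer $P$ with $\lambda^P>k^{1+k/\delta}$, and let $\mu=(1-1/\lambda)/(2+\kappa)$.

- *The problem.* Take $d$ with $2^d>P$, distinct vectors $\sigma_0,\dots,\sigma_P\in\{-1,1\}^d$, and $X=[-\lambda^P,\lambda^P]^d$. Let $p_i=\lambda^i\sigma_i$, so that $\|p_i-p_j\|=\lambda^i+\lambda^j$ for $i\ne j$. The sets $B_i=\{x\in X:\|x-p_i\|<\mu\}$ are then disjoint. Define

$$H(x)=\sum_{i=0}^P\lambda^{i+1}\max\Big\{0,\ 1-\frac{\|x-p_i\|}{\mu}\Big\}.$$

Let $L_f=\mu/(2\lambda^P)$, $L_\rho=0$, $\eta=0$, $U=[0,\lambda^{P+1}/L_f]$ and $U(x)=\{H(x)/L_f\}$. The only four-tuple is $(0,0,1,0)$. Finally, $x_0=p_0$ and $E=B_P$.

Since $\|p_{i+1}\|=H(p_i)$, we have $p_{i+1}\in F_1(p_i,H(p_i)/L_f)$. Hence $V(x_0)\le P$.

- *A failing trajectory.* Suppose that a system of $\Sigma(\kappa)$ fails at time $\tau$, and let $a_t=H(x_t)$. Since $L_f\operatorname{diam}X=\mu$, we have, for $s,t<\tau$,

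$$\|x_{t+1}\|\le\kappa(a_t+\mu),\qquad \|x_{t+1}-x_{s+1}\|\le\kappa\big(|a_t-a_s|+\mu\big). \tag{3}$$

We extract an increasing subsequence. Let $c_0=\lambda=a_0$. Given $c_j$, let $t_j$ be the last time $t<\tau$ with $a_t\le c_j$, and let $e_j=a_{t_j}$. The state $x_{t_j+1}$ either lies in $E$ or satisfies $H(x_{t_j+1})>c_j$. In both cases it lies in some $B_i$, and we set $c_{j+1}=\lambda^{i+1}$. Then $c_{j+1}>c_j$, and $t_{j+1}>t_j$ unless $t_j=\tau-1$.

We stop at the index $m$ for which $t_m=\tau-1$, and we set $e_{m+1}=c_{m+1}=\lambda^{P+1}$. By construction,

$$e_j\le c_j<e_{j+1}\qquad(0\le j\le m).$$

- *A recurrence.* For $j<m$, the states $x_{t_j+1}$ and $x_{t_{j+1}+1}$ lie in different sets $B_i$. So (3) gives

$$\frac{c_{j+1}+c_{j+2}}{\lambda}\le\kappa(e_{j+1}-e_j)+(2+\kappa)\mu.$$

The left side is at least $1$ and the last term equals $1-1/\lambda$. It follows that

$$e_{j+1}+e_{j+2}\le c_{j+1}+c_{j+2}\le k\,(e_{j+1}-e_j). \tag{4}$$

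In the same way, the first inequality in (3) gives $e_1\le c_1\le ke_0$.

The ratios $q_j=e_{j+1}/e_j$ thus satisfy $q_j>1$ and $q_0\le k$. Dividing (4) by $e_{j+1}$ and using $q+k/q\ge2\sqrt k$, we obtain

$$q_{j+1}\le k-1-\frac{k}{q_j}\le q_j-\delta.$$

Hence $m<k/\delta$, and $\lambda^{P+1}=e_0\,q_0\cdots q_m\le\lambda\,k^{1+k/\delta}$. This contradicts the choice of $P$. ∎

## VII. Computing the bound

Suppose in this section that $\eta>0$, that $X$ is a cube of side $R$, and that $U(x)=\{h_1(x),\dots,h_A(x)\}$, where each $h_j$ is $L_h$-Lipschitz. This covers the evaluation of one policy and the design of a policy with finitely many actions. The algorithm of Table I is a minimax shortest path computation on cells, as in [6]. The cells are small only near the data.

> **Inputs:** the sample, $L_f,L_\rho,L_h,\eta$, the maps $h_j$, the set $E$, the state $x_0$, and $\theta\in(0,1)$.
>
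> **Output:** a stationary policy and a lower bound $B$ on its return.
>
> **Algorithm:**
>
> 1. Start with the single cell $X$. While some cell of side $a$ and centre $o$ satisfies $(1+L_h)a>2\theta(\eta+\min_l\|o-x^l\|)$, partition it into $2^d$ equal cubes. Let $M$ be the final number of cells.
> 2. For each cell $C$ of centre $o$ and each $j$, set $F(C,j)=F_{1+\theta}(o,h_j(o))$ and $r(C,j)=\rho_{1+\theta}(o,h_j(o))$. Set $W(C)=\infty$.
> 3. Repeat $M$ times: for every cell, set $W(C)=\max_j\,[r(C,j)+w(C,j)]$. Here $w(C,j)=0$ if $F(C,j)$ meets $E$. Otherwise, $w(C,j)$ is the least value of $W$ on the cells that meet $F(C,j)$.
> 4. Return the value $B$ of the cell of $x_0$, and the policy that applies a maximizing $h_j$ in each cell.

TABLE I. AN ALGORITHM FOR COMPUTING A GUARANTEE THAT IS OPTIMAL UP TO THE FACTOR $\kappa^*$.

*Theorem 7.1 (Algorithm):* Let $\kappa_\theta=(1+\theta)/(1-\theta)$. The policy returned guarantees $B$ on $\Sigma(1)$, and $B\ge J^*(\kappa^*\kappa_\theta)$. The number of cells satisfies

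$$M\le1+n\Big(2+\frac{2(1+L_h)}{\theta}\Big)^d\log_2\Big(2+\frac{(1+L_h)R}{\theta\eta}\Big).$$

The algorithm uses a number of operations polynomial in $M$, $A$, $n$ and $d$, and $AM$ tests of whether a box meets $E$.

*Proof:* A cell of side $a$ is split only if $a>2\theta\eta/(1+L_h)$ and its centre is within $(1+L_h)a/(2\theta)$ of some $x^l$. The first condition bounds the number of possible sides by the logarithm above. The second holds for at most $n(1+(1+L_h)/\theta)^d$ cells of each side. This gives the bound on $M$, and the complexity follows.

The iterates of step 3 decrease to a fixed point. Consider a cell whose limit value is finite. Since rewards are at least $1$, for each $j$ the minimum in $w(C,j)$ is attained in the limit on $E$ or on a cell of strictly smaller value. By induction, the cell with the $i$th smallest value is exact after $i$ sweeps. So $M$ sweeps suffice.

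Extend $W$ to $X$ by $W(x)=W(C)$ on $C\setminus E$ and $W=0$ on $E$. For $x\in C$, the stopping rule of step 1 gives

$$(1-\theta)\,d_l(o,h_j(o))\le d_l(x,h_j(x))\le(1+\theta)\,d_l(o,h_j(o))$$

for all $l$. By Lemma 3.2(i),

$$Q_{\kappa_\theta}W(x,h_j(x))\ \le\ r(C,j)+w(C,j)\ \le\ Q_1W(x,h_j(x)).$$

The right inequality lets us apply Lemma 4.1. The left one gives $\mathcal T_{\kappa_\theta}W\le W$, so Theorem 5.1 applies. ∎

## VIII. Tightness of the bound in terms of the sample density

We now suppose that the four-tuples were recorded without error on a real system $(f,\rho)$. The declared precision $\eta$ may still be positive. Let

$$\alpha=\max_{z\in\Gamma}\min_l d_l(z),\qquad \beta=\min_{z\in\Gamma}\min_l d_l(z).$$

We have $\beta>0$ if $\eta>0$, and also if no $z^l$ lies in $\Gamma$.

Let $V^\varepsilon$ be the value of the real system when it is known, but each next state is disturbed adversarially by at most $\varepsilon$. Precisely, $V^\varepsilon$ is defined as in Lemma 4.2, with $\rho$ in place of $\rho_1$ and $F^\varepsilon(z)=\{y\in X:\|y-f(z)\|\le\varepsilon\}$ in place of $F_1(z)$. That lemma holds with the same proof, and $V^\varepsilon$ is nonincreasing in $\varepsilon$.

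*Theorem 8.1 (Value of a sample):* Suppose that $f$ and $\rho$ have Lipschitz constants at most $\nu L_f$ and $\nu L_\rho$, where $\nu\le1$.

(i) We have $V(x_0)\ge V^{2L_f\alpha}(x_0)/(1+2L_\rho\alpha)$.

(ii) If $\nu<1/3$ and $\beta>0$, then $J^*(1)\le V^\varepsilon(x_0)$ for $\varepsilon=(1-3\nu)L_f\beta/2$.

*Proof:* (i) For $z\in\Gamma$, the nearest four-tuple shows that $F_1(z)\subset F^{2L_f\alpha}(z)$ and that

$$\rho(z)\le\rho_1(z)+2L_\rho\alpha\le(1+2L_\rho\alpha)\,\rho_1(z).$$

So $W=V^{2L_f\alpha}/(1+2L_\rho\alpha)$ satisfies $W\le\mathcal T_1W$, and Lemma 4.2 gives $W\le V$.

(ii) We repeat the construction of Theorem 5.1 with $W=V^\varepsilon$, with $F^\varepsilon$ and $\rho$ in place of $F_\kappa$ and $\rho_\kappa$, and with $N(z)$ replaced by the closed ball of radius $\beta$ in $Z$. We announce the rewards $r_t=\rho_1(z_t)$.

Since $\|z'_t-z^l\|\le d_l(z_t)+\beta\le2d_l(z_t)$ and $2\nu\le1$, we have $r_t\le\rho(z'_t)$. Inequality (2) therefore holds again. It gives the same bound on the return, and it gives $\|z_t-z_s\|>\beta$ for $s\ne t$.

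Next,

$$\|x_{t+1}-f(z_t)\|\le\nu L_f\beta+\varepsilon=(1-\nu)L_f\beta/2.$$

It follows that $x_{t+1}\in F_1(z_t)$ and that

$$\|x_{t+1}-x_{s+1}\|\le\nu L_f\|z_t-z_s\|+(1-\nu)L_f\beta\le L_f\|z_t-z_s\|.$$

By Lemma 3.1, the play is a trajectory of a system of $\Sigma(1)$. ∎

*Corollary 8.2 (What finite samples can certify):* Let $\nu<1/3$, and consider samples with $\beta>0$. As $\alpha\to0$, both $V(x_0)$ and $J^*(1)$ converge to $\sup_{\varepsilon>0}V^\varepsilon(x_0)$, and they never exceed this value. Moreover, the following statements are equivalent:

1) for some such sample and precision, some controller never fails on $\Sigma(1)$;
2) $V^\varepsilon(x_0)=\infty$ for some $\varepsilon>0$.

*Proof:* Combine Theorem 8.1 with $V(x_0)\le J^*(1)$. To deduce 1) from 2), take a fine net of $\Gamma$ and a small $\eta>0$, and use $h^*$. ∎

## IX. Discounted and average returns

We now take $E=\emptyset$ and fix a stationary policy $h$. The condition $\rho\ge1$ is then only a normalization. For $\gamma\in(0,1)$, let

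$$J_\gamma(f,\rho)=\sum_{t\ge0}\gamma^t\rho(x_t,h(x_t)),\qquad Q^\gamma_\kappa W(z)=\rho_\kappa(z)+\gamma\inf_{y\in F_\kappa(z)}W(y).$$

By contraction, the equation $W(x)=Q^\gamma_1W(x,h(x))$ has a unique bounded solution $V_\gamma$. The worst trajectory may now need to return near a pair that it has already visited. We close it into a cycle at the first such return, which costs a factor $2$.

*Theorem 9.1 (Discounted return):* If $W$ is bounded and $Q^\gamma_\kappa W(x,h(x))\le W(x)$ for all $x$, then $\inf_{\Sigma(2\kappa^*\kappa)}J_\gamma\le W(x_0)$. In particular,

$$\inf_{\Sigma(2\kappa^*)}J_\gamma\ \le\ V_\gamma(x_0)\ \le\ \inf_{\Sigma(1)}J_\gamma.$$

*Proof:* The last inequality follows by iterating the equation for $V_\gamma$ along a trajectory.

For the first statement, fix $\zeta>0$. Call $z$ and $z'$ *neighbours* if $z'\in N(z)$ and $z\in N(z')$. At time $t$, let $z_t=(x_t,h(x_t))$.

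- If no earlier $z_s$ is a neighbour of $z_t$, choose $z'_t\in N(z_t)$ and $x_{t+1}\in F_\kappa(z'_t)$ such that

$$\rho_\kappa(z'_t)+\gamma W(x_{t+1})\le\inf_{N(z_t)}Q^\gamma_\kappa W+\zeta.$$

- Otherwise, let $z_s$ be the earlier neighbour nearest to $z_t$. Set $z'_t=z'_s$ and $x_{t+1}=x_{s+1}$, and stop. The trajectory is periodic from then on.

In both cases $d_l(z'_t)\le b^2d_l(z_t)$ for all $l$. Hence $x_{t+1}\in F_{\kappa^*\kappa}(z_t)$ and $\rho_{2\kappa^*\kappa}(z_t)\le\rho_\kappa(z'_t)$. In both cases also, $z_t$ belongs to the set over which the infimum was taken, so that

$$\rho_{2\kappa^*\kappa}(z_t)+\gamma W(x_{t+1})\le W(x_t)+\zeta.$$

The discounted return is thus at most $W(x_0)+\zeta/(1-\gamma)$.

It remains to check the pairwise condition of Lemma 3.1. For two steps of the first kind, it follows from Lemma 3.2(ii). Let $t$ be the closing step, and let $j<t$. If $z_j$ is a neighbour of $z_t$, then $\|z_s-z_j\|\le2\|z_t-z_j\|$, and so

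$$\|x_{t+1}-x_{j+1}\|\le\kappa^*\kappa L_f\|z_s-z_j\|\le2\kappa^*\kappa L_f\|z_t-z_j\|.$$

Otherwise, for some $l$, the larger of $d_l(z_t)$ and $d_l(z_j)$, say $D$, exceeds $b$ times the smaller. Then $\|z_t-z_j\|\ge(1-1/b)D$ and

$$\|x_{t+1}-x_{j+1}\|\le\kappa L_f\big(b^2d_l(z_t)+b\,d_l(z_j)\big)\le(b^2+1)\kappa L_fD.$$

Since $b(b^2+1)/(b-1)=2\kappa^*$, Lemma 3.1 applies. ∎

*Corollary 9.2 (Average return and all horizons):* In the setting of Section VII with $A=1$ and $E=\emptyset$, draw an arc of weight $r(C,1)$ from each cell $C$ to each cell that meets $F(C,1)$. Let $G$ be the least mean weight of a cycle reachable from the cell of $x_0$, which can be computed in polynomial time [8]. Let $J_T$ be the sum of the first $T$ rewards. Then $J_T\ge(T-M)G$ on $\Sigma(1)$ for every $T$, and

$$\inf_{\Sigma(2\kappa^*\kappa_\theta)}\ \limsup_{T\to\infty}\frac{J_T}{T}\le G.$$

*Proof:* A walk of $T$ arcs splits into cycles and a path of fewer than $M$ arcs. This gives the first inequality.

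Let $W_\gamma(x)$ be the least discounted weight of an infinite walk from the cell of $x$. Then $\limsup_{\gamma\to1}(1-\gamma)W_\gamma(x_0)\le G$. As in Theorem 7.1, $W_\gamma$ satisfies the hypothesis of Theorem 9.1 with $\kappa=\kappa_\theta$. Applied with $\zeta=1-\gamma$, the construction of Theorem 9.1 gives a system with $J_\gamma\le W_\gamma(x_0)+1$.

Points that are not neighbours are at distance more than $(b-1)\eta$. Since $Z$ is compact, the construction stops within a number of steps that does not depend on $\gamma$. The average reward of the resulting trajectory is therefore $(1-\gamma)J_\gamma+O(1-\gamma)$. We conclude by letting $\gamma\to1$. ∎

## X. Conclusions and future research

We have shown that dynamic programming extracts from a sample everything that it can guarantee about the return before failure, up to a factor $3+2\sqrt2$ on the Lipschitz constants. This factor accounts for both the time invariance of the system and any learning by the controller, and it is optimal. A failure to find an invariant set thus has a precise meaning: every controller fails on some fixed system of $\Sigma(\kappa^*)$.

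The results concern guarantees that hold with certainty. Our adversary reacts to the actions taken, so the proofs do not cover randomized controllers that are only required to succeed with high probability, nor stochastic systems. The algorithm is polynomial in the sample size but exponential in the dimension of the state.

Some constants remain undetermined. The dimension in Theorem 6.1 grows as $\kappa$ approaches $\kappa^*$, and a smaller constant may hold in fixed dimension or for Euclidean norms. We have not shown that the factor $3$ of Section VIII or the factor $2\kappa^*$ of Section IX is optimal. Replacing the former by any factor larger than $1$ would require a connecting lemma for pseudo-orbits of nonsmooth maps.
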